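\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{multicol}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\mon}[1]{\textsc{Monotone 3-Sat-}$#1$}
\newcommand{\NP}{$\mathcal{NP}$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\textsc{Monotone 3-Sat} with far-apart heavy variables is trivial up to 11 appearances and \NP-complete from 12 on}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of \mon{s} consists of clauses on three distinct variables, each clause entirely positive or entirely negative, with at most $s$ appearances per variable. The problem is trivial for $s=3$ and \NP-complete for $s=4$. We call a variable heavy if it appears more than three times, and we measure distances in the graph that joins variables sharing a clause. We show that every instance of \mon{11} whose heavy variables have pairwise distance at least $2000$ is satisfiable. The number $11$ is optimal: for every fixed $d$, \mon{12} is \NP-complete when the heavy variables have pairwise distance at least $d$. Without monotonicity, four appearances suffice for \NP-completeness at every fixed distance.
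\end{abstract}

\section{Introduction}

Tovey \cite{Tov84} proved that a formula with three distinct variables per clause is satisfiable if no variable appears more than three times, and that a fourth appearance makes the satisfiability problem \NP-complete. Darmann and D\"ocker \cite{DD16} proved that four appearances suffice for monotone formulae as well. The number four cannot be lowered, but one may try to use the fourth appearance sparingly. In the gadget of Darmann and D\"ocker there are clauses in which all three variables appear four times. We ask whether such variables can instead be kept far away from each other. It turns out that this is possible for Tovey's hardness result and impossible for the monotone one, and we determine how many appearances are needed to restore hardness.

A formula is a finite set of clauses, and a $k$-clause is a set of $k$ literals over distinct variables. A formula is monotone if in each clause all literals have the same sign, which we call the sign of the clause. Instances of \textsc{3-Sat-}$s$ consist of 3-clauses and have at most $s$ appearances per variable. In \textsc{$(2,3)$-Sat-}$s$ we allow 2-clauses as well, and the prefix \textsc{Monotone} restricts a problem to monotone formulae. A variable is \emph{heavy} if it appears at least four times. The \emph{distance} between two variables is taken in the graph in which variables are adjacent if they appear in a common clause. A formula is \emph{$d$-separated} if any two distinct heavy variables have distance at least $d$.

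Earlier refinements of \cite{DD16} prescribe the signs of the appearances. \mon{4} is \NP-complete if every variable has three appearances of one sign and one of the other \cite{DD21}, and also if every variable has two appearances of each sign \cite{Doe19}. If all variables appear once negated and $k$ times unnegated, \textsc{Monotone 3-Sat} is \NP-complete for $k\geq 5$ \cite{DD21} and, according to de Haan and Van Santvliet \cite{HS26}, trivial for $k\leq 4$. Zhang, Peitl and Szeider \cite{ZPS24} give the corresponding classification without monotonicity. None of these results takes the position of the heavy variables into account, and to our knowledge separated formulae have not been studied before.

In this paper, we show that a $2000$-separated monotone formula of 3-clauses is satisfiable provided that each variable appears at most five times unnegated \emph{or} at most five times negated (Theorem~\ref{the:sat}). This covers all $2000$-separated instances of \mon{11}. With up to six appearances of each sign, the problem is \NP-complete on $d$-separated instances for every fixed $d$ (Theorem~\ref{the:twelve}). Finally, \textsc{3-Sat-4} is \NP-complete on $d$-separated instances for every fixed $d$ (Theorem~\ref{the:mixed}). Hence, for every $d\geq 2000$, monotonicity moves the jump from trivial to \NP-complete from four appearances to exactly twelve.

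Tovey's satisfiability result follows from Hall's theorem. Our proof uses the topological version of Hall's theorem due to Aharoni and Haxell \cite{AH00} and Meshulam \cite{Mes01}.

\section{Satisfiability of separated instances for $s\leq 11$}

We first derive a fact about set systems and then apply it to a hypothetical unsatisfiable instance.

\paragraph*{Transversals}

Let $E$ be a finite family of nonempty subsets of a finite set $V$, with repetitions allowed. A subfamily $P$ is \emph{irredundant} if each member of $P$ has a \emph{private} element, i.\,e., one that lies in no other member of $P$. Let $K(V,E)$ be the simplicial complex of all subsets of $V$ that contain no member of $E$. We write $\tilde H_j$ for reduced homology with real coefficients and regard the complex $\{\emptyset\}$ as a sphere of dimension $-1$.

We claim that if $\tilde H_j(K(V,E))\neq 0$, then some irredundant subfamily $P$ of $E$ satisfies
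\begin{equation}\label{eq:hom}
|E|+|P|\geq 2(|V|-j-1).
\end{equation}
We use induction on $|V|$, with the standard deletion and link argument for independence complexes (cf.\ \cite{Mes03}). Suppose first that no element lies in two members of $E$. An element lying in no member would make the complex a cone, so $E$ is a partition of $V$. The complex is then the join of the boundaries of the simplices $e\in E$, which is a sphere of dimension $|V|-|E|-1$. Hence $j=|V|-|E|-1$, and $P=E$ satisfies \eqref{eq:hom}. This includes the case $V=\emptyset$.

Now let $v$ lie in at least two members. Let $E_0$ consist of the members avoiding $v$, and let $E_1=(e\setminus\{v\})_{e\in E}$. If $\tilde H_j(K(V\setminus\{v\},E_0))\neq 0$, then \eqref{eq:hom} follows by induction, because $|E_0|\leq |E|-2$. Otherwise $K(V,E)\neq K(V\setminus\{v\},E_0)$, so $\{v\}\notin E$ and the members of $E_1$ are nonempty. The link of $v$ is $K(V\setminus\{v\},E_1)$, and the last term of the exact sequence
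\[
\tilde H_j(K(V\setminus\{v\},E_0))\longrightarrow \tilde H_j(K(V,E))\longrightarrow \tilde H_{j-1}(K(V\setminus\{v\},E_1))
\]
is nonzero. By induction, $E_1$ has an irredundant subfamily $P_1$ with $|E|+|P_1|\geq 2(|V|-j-1)$. The corresponding subfamily of $E$ is irredundant too, which proves the claim.

Next, let $V$ be partitioned into nonempty \emph{blocks}. A \emph{transversal} is a set with exactly one element from each block. For a set $J$ of blocks let $V_J$ be their union. The topological Hall theorem (\cite{AH00,Mes01}; see \cite[Proposition~5.1]{ABM05}) states the following.
\begin{quote}
If no face of a simplicial complex $K$ on $V$ is a transversal, then there are a nonempty set $J$ of blocks and an integer $j$ with $-1\leq j\leq |J|-2$ such that the induced subcomplex $K[V_J]$ satisfies $\tilde H_j(K[V_J])\neq 0$.
\end{quote}
Elements of $V$ that are not vertices of $K$ can be ignored here. If an entire block consists of such elements, that block and $j=-1$ will do.

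Suppose that $\mathcal H$ is a set of nonempty subsets of $V$ such that every transversal contains a member of $\mathcal H$. Apply the theorem to $K=K(V,\mathcal H)$, choose $J$ minimal, and let $E$ consist of the members of $\mathcal H$ contained in $V_J$. Then $K[V_J]=K(V_J,E)$. Moreover, $E$ is \emph{connected}, where two members count as adjacent if they meet a common block. Indeed, otherwise $J$ has a partition into nonempty sets $J_1,J_2$ such that $K[V_J]$ is the join of $K[V_{J_1}]$ and $K[V_{J_2}]$. By the K\"unneth formula these two complexes have nonzero homology in dimensions $j_1,j_2$ with $j_1+j_2=j-1$. Minimality gives $j_i\geq |J_i|-1$, so $j\geq |J|-1$, a contradiction.

For any family $Q$ of subsets of $V$, let $\rho(Q)$ be the sum of $|B|-1$ over all blocks $B$ that meet a member of $Q$. Since $|V_J|-j-1\geq |V_J|-|J|+1\geq \rho(E)+1$, inequality \eqref{eq:hom} gives:

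\begin{lemma}\label{lem:transversal}
Let $\mathcal H$ be a set of nonempty subsets of $V$ such that every transversal contains a member of $\mathcal H$. Then there are $P\subseteq E\subseteq\mathcal H$ such that $E$ is connected, $P$ is irredundant and $|E|+|P|\geq 2\rho(E)+2$.
\end{lemma}

\paragraph*{Removing the heavy variables}

For the rest of this section, let $\mathcal I$ be a $2000$-separated monotone formula of 3-clauses in which every variable has a literal that appears at most five times. Assume for a contradiction that $\mathcal I$ is unsatisfiable.

For every heavy variable, set such a literal false. Delete the satisfied clauses and the false literals, and let $\mathcal G$ be a minimal unsatisfiable subset of the resulting formula. No clause of $\mathcal I$ contains two heavy variables, so $\mathcal G$ is an instance of \textsc{Monotone $(2,3)$-Sat-3}. Each 2-clause of $\mathcal G$ has lost a heavy variable, which we call its \emph{origin}. There are at most five 2-clauses with a given origin, and they all have the same sign.

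\paragraph*{Clauses as implications}

By minimality, each variable of $\mathcal G$ appears with both signs. Hence it has a literal that appears exactly once. Fix one such literal $h$ for each variable. We call $h$ a \emph{head} of the clause containing $h$, and a \emph{premise} of the one or two clauses containing $\bar h$. A clause then says that if all its premises are true, one of its heads is true. We call a clause a \emph{choice} if it has at least two heads, a \emph{gate} if it has exactly one head, and a \emph{sink} if it has none. Gates and sinks have at least one premise, and gates have at most two.

Draw an arc from $C$ to $C'$ if a head of $C$ is a premise of $C'$. Since $\mathcal G$ is monotone, \emph{every arc joins clauses of opposite signs}.

This digraph is acyclic. Otherwise, consider the heads $h_1,\ldots,h_m$ that give rise to the arcs of a directed cycle. They appear only in clauses of the cycle, and each clause of the cycle contains some $\bar h_i$. By minimality we can satisfy all clauses outside the cycle. Setting $h_1,\ldots,h_m$ false afterwards would satisfy $\mathcal G$.

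We fix a topological order of the clauses, to which the words \emph{first} and \emph{last} refer. We write $C\preceq C'$ if there is a directed path, possibly of length zero, from $C$ to $C'$, and $C\prec C'$ if in addition $C\neq C'$.

Let $V$ be the set of all heads of choices, where the heads of each choice form one block. The \emph{support} $S(C)$ of a clause $C$ is the set of all $h\in V$ that are premises of some $C'\preceq C$. Supports have the following properties.
\begin{itemize}
\item[(S1)] $S(C)$ is the union of the supports of the predecessors of $C$ and the set of premises of $C$ that lie in $V$. In particular, $C\preceq C'$ implies $S(C)\subseteq S(C')$.
\item[(S2)] If $C$ is a choice and $C\prec C'$, then $S(C')$ contains a head of $C$, whereas $S(C)$ does not.
\item[(S3)] Gates and sinks have nonempty support, since following arcs backwards eventually leads to a choice.
\end{itemize}

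Every transversal $T$ contains the support of a sink. To see this, set the head of a gate $C$ true if and only if $S(C)\subseteq T$. Set a head $h$ of a choice $C$ true if and only if $S(C)\cup\{h\}\subseteq T$. Some clause $C$ of $\mathcal G$ is violated. All its premises are true, so $S(C)\subseteq T$ by (S1). If $C$ were a gate or a choice, it would have a true head. Therefore $C$ is a sink.

\paragraph*{Terminals}

We will apply Lemma~\ref{lem:transversal} to the supports of the sinks and of certain gates. Including these gates cuts off the parts of the digraph that are far from every choice.

The \emph{depth} of a clause is the least length of a directed path from a choice to that clause. A gate $C$ is \emph{stagnant} if there is a directed path of three gates that ends in $C$ and whose three supports are equal. A gate is \emph{deep} if it is not stagnant and has depth at least $19$. Sinks, stagnant gates and deep gates are called \emph{terminals}.

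Consider those supports of terminals that have at most one element in each block, and let $\mathcal H$ consist of the inclusion-minimal ones. The members of $\mathcal H$ are nonempty, and every transversal contains one of them. For $e\in\mathcal H$, let $t_e$ be the first terminal with support $e$. Then the following holds.
\begin{itemize}
\item[(T1)] No clause $C\prec t_e$ is a terminal. Such a terminal would have support $e$ by the minimality of $e$, and it would come before $t_e$.
\item[(T2)] Every clause $C\preceq t_e$ has depth at most $19$. Indeed, clauses that are not terminals have depth at most $18$, and $t_e$ has a predecessor.
\item[(T3)] If $t_e$ is deep, then every directed path from a choice to $t_e$ ends with $19$ gates $g_1,\ldots,g_{19}=t_e$. None of them is stagnant, so
\[
\emptyset\neq S(g_1)\subsetneq S(g_3)\subsetneq\dots\subsetneq S(g_{19})=e .
\]
In particular, $|e|\geq 10$.
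\end{itemize}

\paragraph*{Counting unused appearances}

For $Q\subseteq\mathcal H$, let $N(Q)$ be the set of clauses $C$ with $C\preceq t_e$ for some $e\in Q$. The choices in $N(Q)$ are exactly those whose blocks meet a member of $Q$. Let $\sigma(Q)$ be the number of sinks and $D(Q)$ the number of 2-clauses in $N(Q)$. For a head $h$ of a clause in $N(Q)$, define
\[
u_Q(h):=2-|\{C\in N(Q): h\text{ is a premise of }C\}|\geq 0,
\]
and let $u(Q)$ be the sum of these numbers.

Suppose that $N(Q)$ has $m$ clauses with $n$ heads in total. Every premise of a clause in $N(Q)$ is one of these heads, so counting literals gives $3m-D(Q)=3n-u(Q)$. Counting heads clause by clause gives $n-m=\rho(Q)-\sigma(Q)$. Hence
\begin{equation}\label{eq:balance}
3\rho(Q)+D(Q)=3\sigma(Q)+u(Q).
\end{equation}

Call $Z\subseteq N(Q)$ \emph{closed} if it contains all successors in $N(Q)$ of its clauses. For a closed set $Z$ of gates, let $u_Q(Z)$ be the sum of $u_Q(h)$ over the heads of these gates. Counting the arcs inside $Z$ in two ways yields
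\[
u_Q(Z)=\sum_{C\in Z}\bigl(2-\text{number of predecessors of $C$ in $Z$}\bigr),
\]
where all terms are nonnegative.

Suppose that $|Z|\geq 3$. The first gate of $Z$ contributes $2$. If the second gate is not a successor of the first, it contributes $2$ as well. Otherwise it contributes $1$, and the first two gates have opposite signs. In that case the third gate cannot be a successor of both, so it contributes at least $1$.

For a second bound, call a gate of $Z$ an \emph{entry} if its contribution is positive. By (S1), the support of any other gate of $Z$ is the union of the supports of its two predecessors in $Z$. By induction, the support of each $C\in Z$ is the union of the supports of the entries $C'\preceq C$. So along a chain of gates of $Z$ with strictly increasing supports, these nonempty sets of entries increase strictly too. We record both bounds:

\begin{lemma}\label{lem:closed}
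Let $Z$ be a closed set of gates in $N(Q)$.
\begin{itemize}
\item[(a)] If $|Z|\geq 3$, then $u_Q(Z)\geq 4$.
\item[(b)] If $Z$ contains gates $C_1\prec\dots\prec C_r$ with distinct supports, then $u_Q(Z)\geq r$.
\end{itemize}
\end{lemma}

\paragraph*{Two estimates}

Take $P\subseteq E\subseteq\mathcal H$ from Lemma~\ref{lem:transversal}, and write $\rho=\rho(E)$ and $D=D(E)$. Let $P^*$ be the set of all $e\in P$ for which $t_e$ is deep.

First, we evaluate \eqref{eq:balance} for $Q=E$. Let $e\in E$.
\begin{itemize}
\item If $t_e$ is a sink, it contributes $3$ to the right-hand side.
\item If $t_e$ is deep, its head contributes $2$, because $t_e$ has no successor in $N(E)$ by (T1).
\item If $t_e$ is stagnant, consider the closed set $Z_e=\{C\in N(E): e\subseteq S(C)\}$. Each $C\in Z_e$ satisfies $C\preceq t_f$ for some $f\in E$, and then $e\subseteq S(C)\subseteq f$. By the minimality of $f$ we get $S(C)=e=f$. So $C\preceq t_e$, which shows that $C$ is not a sink and, by (S2), not a choice. Hence $Z_e$ consists of gates with support $e$, and there are at least three of them. Their heads contribute at least $4$ by Lemma~\ref{lem:closed}(a).
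\end{itemize}
The contribution for $e$ comes from clauses with support $e$, so nothing is counted twice. Each member of $E$ contributes at least $2$, and each member of $P\setminus P^*$ at least $3$. Therefore
\begin{align}
3\rho+D&\geq 2|E|+|P|-|P^*|,\label{eq:E}\\
3\rho+D&\geq 3|E|\qquad\text{if no $t_e$ with $e\in E$ is deep.}\label{eq:Enodeep}
\end{align}

Second, we evaluate \eqref{eq:balance} for $Q=P$. For $e\in P$, pick a private element $h_e$ of $e$ whose choice comes as late as possible, and let
\[
Y_e=\{C\in N(P): h_e\in S(C)\}.
\]
This set is closed in $N(P)$ and contains $t_e$. If $C\in Y_e$ and $C\preceq t_f$ with $f\in P$, then $h_e\in f$ and so $f=e$. It follows that the sets $Y_e$ are pairwise disjoint, and that $C\preceq t_e$ for all $C\in Y_e$.

Moreover, $Y_e$ contains no choice $C$. By (S2), such a choice would have a head $h'\in e$. Every support containing $h'$ includes $S(C)$ and hence contains $h_e$. So $h'$ would be a private element of $e$ belonging to a later choice than $h_e$. Consequently, all clauses in $Y_e\setminus\{t_e\}$ are gates. Again there are three cases.
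\begin{itemize}
\item Let $t_e$ be a sink. If $Y_e=\{t_e\}$, then $h_e$ is a premise of no other clause in $N(P)$, so $u_P(h_e)\geq 1$. Otherwise the last gate of $Y_e$ has no successor in $N(P)$ except $t_e$, so its head $h$ has $u_P(h)\geq 1$. Together with the sink itself we obtain a contribution of at least $4$.
\item If $t_e$ is stagnant, then $Y_e$ is a closed set of at least three gates. It contributes at least $4$ by Lemma~\ref{lem:closed}(a).
\item If $t_e$ is deep, take a directed path from the choice of $h_e$ to $t_e$ whose second clause has the premise $h_e$. All clauses of the path after the initial one lie in $Y_e$. By (T3) and Lemma~\ref{lem:closed}(b), $Y_e$ contributes at least $10$.
\end{itemize}
The elements $h_e$ are distinct and are not heads of gates, so again nothing is counted twice. Since $\rho(P)\leq\rho$ and $D(P)\leq D$, we obtain
\begin{equation}\label{eq:P}
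3\rho+D\geq 4|P|+6|P^*|.
\end{equation}
Adding four times \eqref{eq:E} to \eqref{eq:P} and using Lemma~\ref{lem:transversal} gives
\[
15\rho+5D\geq 8(|E|+|P|)\geq 16\rho+16 .
\]
This proves:

\begin{lemma}\label{lem:dense}
We have $\rho\leq 5D-16$.
\end{lemma}

In particular, $N(E)$ contains 2-clauses. Let $k\geq 1$ be the number of their distinct origins, so that $D\leq 5k$. We rule out $k\geq 2$ and $k=1$ in turn.

\paragraph*{Several origins}

Let $k\geq 2$. Consider the undirected graph on $N(E)$ obtained by forgetting the directions of the arcs. It is connected, because $E$ is connected, each $N(\{e\})$ is connected, and $N(\{e\})$ and $N(\{f\})$ share a choice whenever $e$ and $f$ meet a common block. By (T2), every clause is within distance $19$ of a choice in this graph.

For each of the $k$ origins $z$, fix a 2-clause $C_z\in N(E)$ with origin $z$. Adjacent clauses share a variable, so a path of length $\ell$ from $C_z$ to $C_{z'}$ shows that $z$ and $z'$ have distance at most $\ell+1$ in $\mathcal I$. Hence the clauses $C_z$ have pairwise distance at least $1999$.

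By connectedness, there are clauses at distance exactly $39i$ from $C_z$ for $i=0,\ldots,24$. For each $i$, pick one such clause and a choice within distance $19$ of it. These $25$ choices are distinct and lie within distance $39\cdot 24+19=955$ of $C_z$. As $2\cdot 955<1999$, different origins yield different choices. Each choice in $N(E)$ adds at least $1$ to $\rho$, so $\rho\geq 25k\geq 5D$. This contradicts Lemma~\ref{lem:dense}.

\paragraph*{One origin}

Let $k=1$. Then $D\leq 5$, and all 2-clauses in $N(E)$ have the same sign. Lemma~\ref{lem:dense} gives $\rho\leq 9$. Each $e\in E$ has at most one element per block, so $|e|\leq\rho\leq 9$, and $t_e$ is not deep by (T3). Now \eqref{eq:Enodeep} yields $|E|\leq\rho+1$, whence $|P|\geq\rho+1$ by Lemma~\ref{lem:transversal}. From \eqref{eq:P} we get $3\rho+5\geq 4\rho+4$, i.\,e., $\rho\leq 1$.

Since $E$ is nonempty, $N(E)$ therefore contains exactly one choice $C$, and $C$ has two heads. The first clause of $N(E)$ has no premise, so it is a choice and equals $C$. Hence $C$ is a 2-clause.

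Take any $e\in E$. Then $e=\{h\}$ for a head $h$ of $C$. Let $C'$ be the first clause of $N(\{e\})\setminus\{C\}$. Its premises are heads of $C$ and lie in $e$, so $h$ is its only premise. As $C'$ is not a choice, it has at most one head, so it is a 2-clause. But $C$ and $C'$ are joined by an arc and thus have opposite signs, a contradiction.

Hence $\mathcal I$ is satisfiable. A variable with at most $11$ appearances has a literal that appears at most five times, so we arrive at:

\begin{theorem}\label{the:sat}
A $2000$-separated monotone formula of 3-clauses is satisfiable if each of its variables appears at most five times unnegated or at most five times negated. In particular, every $2000$-separated instance of \mon{11} is satisfiable.
\end{theorem}

\section{Hardness of separated instances for $s\geq 12$}\label{sec:hard}

Fix $d\geq 1$. Membership in \NP\ is clear. We reduce from \textsc{Monotone $(2,3)$-Sat-3}, which is \NP-complete by Darmann, D\"ocker and Dorn \cite[Theorem~1]{DDD16}. Its instances have no heavy variables. As in \cite{Tov84,DD16}, we extend every 2-clause by a literal that a gadget forces to be false. Our task is to keep the heavy variables of the gadgets apart.

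\paragraph*{The chain $\mathcal K_L$}

The following clauses arise by iterating the first step of the rule $\mathcal R_2$ in \cite{DD16}. Let $\{p_0,q_0\}$ be a monotone 2-clause. For $i=1,\ldots,L$, let $p_i$ and $q_i$ be literals of two new variables whose sign is opposite to that of $p_{i-1}$. The chain $\mathcal K_L(p_0,q_0)$ consists of the monotone clauses
\[
\{p_i,\,q_i,\,\bar p_{i+1}\},\ \{p_i,\,q_i,\,\bar q_{i+1}\}\qquad(0\leq i<L).
\]
The variables of $p_0$ and $q_0$ appear twice in the chain, those of $p_L$ and $q_L$ once, and all others three times. If $p_0$ and $q_0$ are false, the chain is satisfied if and only if all $p_i$ and $q_i$ are false.

\paragraph*{The replacement rule $\mathcal R$}

Define
\[
\mathcal R(p_0,q_0):=\mathcal K_{d+2}(p_0,q_0)\cup\bigl\{\{q_d,\,p_{d+2},\,q_{d+2}\}\bigr\}.
\]
The additional clause is monotone. If $p_0$ and $q_0$ are false, the chain forces it to be violated. If $p_0$ or $q_0$ is true, we satisfy all clauses by setting $p_i$ and $q_i$ true for all $i\geq 1$. So $\mathcal R(p_0,q_0)$ simulates the clause $\{p_0,q_0\}$, using each of its literals twice. The only heavy new variable is that of $q_d$. It appears four times and has distance $d$ from the variables of $p_0$ and $q_0$.

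\paragraph*{The gadget}

Let $L\in\{d,d+1\}$ and let $a,b,c,v,w,y,z$ be new variables. The gadget consists of the following clauses and sets of clauses, where each set has its own new variables.

\begin{multicols}{4}
\begin{enumerate}
\item $\{\bar a,\,\bar b,\,\bar c\}$
\item $\mathcal R(z,a)$
\item $\mathcal R(z,b)$
\item $\mathcal R(z,c)$
\item $\{v,\,w,\,y\}$
\item $\mathcal R(\bar z,\bar v)$
\item $\mathcal R(\bar z,\bar w)$
\item $\mathcal K_L(\bar z,\bar y)$
\end{enumerate}
\end{multicols}

The \emph{output} of the gadget is the literal $p_L$ of item 8. Consider a satisfying assignment. If $z$ were false, items 2--4 would make $a,b,c$ true and violate item 1. So $z$ is true. Items 6 and 7 make $v$ and $w$ false, and item 5 makes $y$ true. By item 8 the output is false. Conversely, setting $z,y$ true and $a,b,c,v,w$ false extends to a satisfying assignment of the gadget.

For every 2-clause of the given instance, take a new copy of the gadget and add its output to the clause. We choose $L$ so that the output has the sign of the clause. This yields, in polynomial time, an equisatisfiable monotone formula of 3-clauses.

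In each copy, $a,b,c,v,w,y$ appear three times each, the variable of the output appears twice in total, and $z$ appears six times with each sign. The heavy variables are therefore the copies of $z$ and one variable in each application of $\mathcal R$. A path from a heavy variable of the second kind to any other heavy variable passes through one of the two variables to which $\mathcal R$ was applied, so it has length at least $d$. A path from $z$ to another copy of $z$ passes through the variable of the output, so it has length at least $L\geq d$. We conclude:

\begin{theorem}\label{the:twelve}
For every fixed $d\geq 1$, \mon{12} is \NP-complete on $d$-separated instances, even if every variable appears at most six times unnegated and at most six times negated.
\end{theorem}

Items 1--4 alone force $z$ to be true. We can thus extend a negative 2-clause directly by $\bar z$, and treat positive 2-clauses with all signs reversed. For $d=2$ the resulting formula is $2$-separated, so \mon{7} is \NP-complete on $2$-separated instances. In particular, the constant $2000$ in Theorem~\ref{the:sat} cannot be replaced by $2$.

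\section{Hardness of separated instances without monotonicity}

If clauses may contain literals of both signs, a narrower chain is available. Fix $d\geq 1$. For literals $r_0,r_1$ of distinct variables, take new variables $r_2,\ldots,r_{2d+3}$ and let $\mathcal U(r_0,r_1)$ consist of
\[
\{r_i,\,r_{i+1},\,\bar r_{i+2}\}\quad(0\leq i\leq 2d+1)\qquad\text{and}\qquad\{r_{2d+1},\,r_{2d+2},\,r_{2d+3}\}.
\]
If $r_0$ and $r_1$ are false, then all $r_i$ are forced to be false and the final clause is violated. Otherwise, setting all new variables true satisfies every clause. So $\mathcal U(r_0,r_1)$ simulates $\{r_0,r_1\}$, using $r_0$ once and $r_1$ twice. The only heavy new variable is $r_{2d+1}$. It appears four times and has distance at least $d$ from the variables of $r_0$ and $r_1$.

With new variables $a,b,z,c_1,\ldots,c_d$, consider the gadget
\[
\{z,\,\bar a,\,\bar b\},\ \ \mathcal U(z,a),\ \ \mathcal U(z,b),\ \ \mathcal U(\bar z,c_1),\ \ \mathcal U(\bar c_i,c_{i+1})\quad(1\leq i<d).
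\]
Its first three parts force $z$ to be true, and the remaining ones then force $c_1,\ldots,c_d$ to be true. These values extend to a satisfying assignment of the gadget.

Given an instance of \textsc{Monotone $(2,3)$-Sat-3}, extend each 2-clause by the literal $\bar c_d$ of a new copy of this gadget. The resulting formula is equisatisfiable with the given one. In each copy, $z$ appears four times, and $a,b,c_1,\ldots,c_d$ appear three times each. Every path from $z$ that leaves its copy passes through all of $c_1,\ldots,c_d$. As in Section~\ref{sec:hard}, it follows that the formula is $d$-separated, which gives:

\begin{theorem}\label{the:mixed}
For every fixed $d\geq 1$, \textsc{3-Sat-4} is \NP-complete on $d$-separated instances.
\end{theorem}

\section{Conclusion}

Every unsatisfiable instance of \mon{4}, and even of \mon{11}, contains two heavy variables at distance less than $2000$. For each fixed $d\geq 2000$, \mon{s} on $d$-separated instances is trivial for $s\leq 11$ and \NP-complete for $s\geq 12$, whereas without monotonicity hardness begins at $s=4$. We have not tried to optimise the constant $2000$. In particular, we do not know whether an instance of \mon{4} can be unsatisfiable if no clause contains two heavy variables.

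\end{document}
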